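# A Sharp Lower Bound over All Honest Fréchet Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Near a distribution with several Fréchet means, no estimator is uniformly consistent. The size of this obstruction depends on the loss that defines the mean, and the statistician is free to choose that loss. We ask how small the obstruction can be made, and answer this on every compact geodesic space. Over all continuous honest losses, the infimum of the limiting minimax squared error equals the least Fréchet variance one must pass through when contracting the space inside its probability measures. The infimum of the largest diameter of a mean set equals twice Gromov's contractibility radius. On closed Riemannian manifolds, both values are approached by extrinsic means of isometric embeddings. The optimal error is $\pi^2/4$ on every sphere and $\pi^2/16$ on every planar shape space. On the $m$-torus it is $\pi^2/4$ for all $m$ and is attained by an explicit extrinsic mean, whereas every translation invariant loss gives $m\pi^2/3$.

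## 1 Introduction

Directions, rotations, torsion angles and shapes are data without a linear structure (Mardia and Jupp, 2000; Dryden and Mardia, 2016). Following Fréchet (1948), the location of a distribution $P$ on such a space $(\mathcal X,d)$ is described by the minimizers of an expected loss,
$$\mathbb M_\rho(P)=\operatorname*{argmin}_{x\in\mathcal X}\ \mathbb E_{X\sim P}[\rho(x,X)].$$
Several losses are in use. The choice $\rho=d^2$ gives the *intrinsic mean*, and $\rho(x,y)=\|J(x)-J(y)\|_2^2$ for a Euclidean embedding $J$ gives an *extrinsic mean* (Bhattacharya and Patrangenaru, 2003). Procrustes means and diffusion means (Eltzner et al., 2023) are further instances. A common reason for preferring one to another is that its minimizer is more often unique and easier to estimate.

Intrinsic means are unique in Hadamard spaces (Sturm, 2003) and for concentrated distributions on manifolds (Afsari, 2011). Under curvature and support conditions of this kind they can be estimated with squared error of order $1/n$ (Le Gouic et al., 2023; Brunel and Serres, 2025; Boukhateb et al., 2026). Without them, sample means may converge more slowly (Hotz and Huckemann, 2015; Eltzner and Huckemann, 2019).

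Hundrieser, Eltzner and Huckemann (2024) showed that changing the estimator does not remove such difficulties. They call a loss *honest* if the only mean of $\delta_x$ is $x$. For any honest loss, any estimator and any sample size, they bound the worst-case mean squared error near $P$ from below by $\operatorname{diam}(\mathbb M_\rho(P))^2/8$.

Some non-uniqueness is forced by topology. A connected finite polyhedron with a continuous, symmetric and unanimous averaging rule is contractible (Eckmann et al., 1962; see also Chichilnisky and Heal, 1983). Recently, Huckemann and Lytchak (2026) proved that distributions with non-unique intrinsic means are dense on noncontractible finite-dimensional Alexandrov spaces. These results do not say how far apart the competing means are, and this distance is what governs the error.

**Contribution of this work.** If changing the estimator does not help, how much can be gained by changing the mean? Our main result (Theorem 2.6) gives the exact answer, both for the minimax risk and for the diameter of mean sets. The lower bounds hold because every continuous honest loss induces a multivalued contraction of the space. The converse is the harder part, since a contraction carries no variational structure. We turn any multivalued contraction with small values into a continuous map of $\mathcal X$ *onto a convex set* with almost equally small fibres (Theorem 2.11). Squared Euclidean distance, pulled back by this map and slightly perturbed, is a nearly optimal loss.

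**Outline.** Section 2 states and proves the main result, with two auxiliary arguments deferred to the appendix. Section 3 computes the optimal constants for common sample spaces. Section 4 discusses their interpretation.

**Notation.** We write $D=\operatorname{diam}(\mathcal X)$ and fix a base point $o\in\mathcal X$. The set $\mathcal P(\mathcal X)$ of Borel probability measures carries the Wasserstein distance $W_1$. The Fréchet variance is $\operatorname{Var}(\nu)=\min_z\int d^2(z,x)\,\mathrm d\nu(x)$; it always refers to $d$, whatever the loss. If $\mathbb M_\rho(P)$ is a singleton, its element is $\bar P$. A *box* is a finite product of compact intervals, with the maximum norm $\|\cdot\|$.

## 2 Main Result

The following assumption is in force throughout.

**Assumption 1.** The metric space $(\mathcal X,d)$ is compact, geodesic and has more than one point.

**Definition 2.1 (Admissible losses and their risk).** A loss $\rho\colon\mathcal X\times\mathcal X\to\mathbb R$ is *admissible* if it is continuous and honest, that is, $\rho(\cdot,x)$ is uniquely minimized at $x$ for every $x$. Its minimax risk is
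$$\mathcal R_n(\rho)=\inf_{\hat P_n}\ \sup_{P:\,|\mathbb M_\rho(P)|=1}\mathbb E_P\big[d^2(\hat P_n(X_1,\dots,X_n),\bar P)\big],$$
where $X_1,\dots,X_n$ are i.i.d. with law $P$ and $\hat P_n\colon\mathcal X^n\to\mathcal X$ is measurable. This sequence is nonincreasing, and we denote its limit by $\mathcal R(\rho)$.

**Remark 2.2 (Continuity).** Without continuity the question degenerates. One could cut the circle open and average angles in $[0,2\pi)$. This mean is honest and has risk $O(1/n)$, but an arbitrarily small displacement of the data can move it to the opposite side of the circle.

We measure a nonempty closed set $A\subseteq\mathcal X$ by one of two *sizes*, namely $\operatorname{diam}(A)$ or
$$v(A)=\max_{\nu\in\mathcal P(A)}\operatorname{Var}(\nu).$$
Placing equal masses on two points gives the first inequality in
$$\operatorname{diam}(A)^2/4\le v(A)\le\operatorname{diam}(A)^2. \tag{2.1}$$
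The function $\operatorname{Var}$ is concave and $2D$-Lipschitz. Both sizes $s\in\{\operatorname{diam},v\}$ have the following properties.

- **(S1)** If $A$ lies in the closed $\eta$-neighbourhood of $A'$, where $\eta\ge0$, then $s(A)\le s(A')+C\eta$. Here $C=2$ for the diameter and $C=2D$ for $v$.
- **(S2)** A minimizing geodesic segment has the same size as its pair of endpoints.

For $v$, (S1) follows by moving mass to nearest points of $A'$. Property (S2) follows from (2.1) and from using the midpoint as centre.

A *correspondence* $\Gamma$ on a compact metric space $Z$ assigns to each $z\in Z$ a nonempty set $\Gamma(z)\subseteq\mathcal X$ and has closed graph. We put $s(\Gamma)=\sup_z s(\Gamma(z))$. Its thickening $\Gamma^\eta(z)$ is the closed $\eta$-neighbourhood of the union of all $\Gamma(z')$ with $z'$ at distance at most $\eta$ from $z$. For every continuous $\rho$, honest or not, $\mathbb M_\rho$ is a correspondence on the compact space $\mathcal P(\mathcal X)$.

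**Lemma 2.3 (Stability of size).** *Let $s\in\{\operatorname{diam},v\}$.*

*(i) Every correspondence satisfies $s(\Gamma^\eta)\downarrow s(\Gamma)$ as $\eta\downarrow0$.*

*(ii) If continuous losses $\rho_k$ converge uniformly to $\rho$, then $\limsup_k s(\mathbb M_{\rho_k})\le s(\mathbb M_\rho)$.*

*Proof.* For (i), take $\eta_k\to0$ and $z_k\to z$, and put $A_k=\Gamma^{\eta_k}(z_k)$ and $A=\Gamma(z)$. For (ii), take $P_k\to P$, and put $A_k=\mathbb M_{\rho_k}(P_k)$ and $A=\mathbb M_\rho(P)$. In both cases, every limit point of a sequence $y_k\in A_k$ lies in $A$. Hence $A_k$ eventually lies in any given neighbourhood of $A$, and (S1) yields $\limsup_k s(A_k)\le s(A)$. Apply this to convergent subsequences of near maximizers. ∎

We first identify the risk of a fixed loss.

**Proposition 2.4 (Exact limiting risk).** *Let $\rho$ be admissible and $P\in\mathcal P(\mathcal X)$, and write $P_{x,t}=(1-t)P+t\delta_x$. For every $n$, every estimator $\hat P_n$ and every $\varepsilon\in(0,1)$,*
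$$\sup_{x\in\mathbb M_\rho(P),\ 0<t\le\varepsilon}\mathbb E_{P_{x,t}}\big[d^2(\hat P_n,\bar P_{x,t})\big]\ge v(\mathbb M_\rho(P)). \tag{2.2}$$
*Moreover, $\mathcal R(\rho)=v(\mathbb M_\rho)$.*

The proof is in the appendix. The optimum over $\rho$ will be expressed by two invariants of the space.

**Definition 2.5 (Variance width and contractibility radius).** The *variance width* of $\mathcal X$ is
$$\omega(\mathcal X)=\inf_H\ \max_{x,t}\ \operatorname{Var}(H(x,t)),$$
where $H\colon\mathcal X\times[0,1]\to\mathcal P(\mathcal X)$ is continuous with $H(x,0)=\delta_x$ and $H(x,1)=\delta_o$.

Let $\iota(x)=d(x,\cdot)$ be the isometric embedding of $\mathcal X$ into $\ell^\infty(\mathcal X)$. The *contractibility radius* $\operatorname{ContRad}(\mathcal X)$ of Gromov (1983) is the infimum of all $r$ such that $\iota$ is null-homotopic in the $r$-neighbourhood of $\iota(\mathcal X)$.

Since $\mathcal X$ is path connected, the choice of $o$ is immaterial.

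**Theorem 2.6 (Optimal choice of a mean).** *Under Assumption 1,*
$$\inf_{\rho\ \mathrm{admissible}}\ \mathcal R(\rho)=\omega(\mathcal X) \tag{2.3}$$
*and*
$$\inf_{\rho\ \mathrm{admissible}}\ \sup_{P\in\mathcal P(\mathcal X)}\operatorname{diam}(\mathbb M_\rho(P))=2\operatorname{ContRad}(\mathcal X). \tag{2.4}$$
*If $\mathcal X$ is a closed Riemannian manifold, both infima are unchanged when restricted to the losses $\|J(x)-J(y)\|_2^2$ of smooth isometric embeddings $J$ into Euclidean spaces.*

For a closed manifold, Gromov's *filling radius* $\operatorname{FillRad}(\mathcal X)>0$ is defined like the contractibility radius, except that only the fundamental class has to vanish in the neighbourhood. Hence $\operatorname{FillRad}\le\operatorname{ContRad}$, and the following bound is positive on every closed manifold.

**Corollary 2.7.** *For every admissible loss, every $n$ and every estimator, the supremum of the mean squared error over distributions with a unique mean and at most three support points is at least $\omega(\mathcal X)$. Furthermore,*
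$$\operatorname{ContRad}(\mathcal X)^2\le\omega(\mathcal X)\le\min\{4\operatorname{ContRad}(\mathcal X)^2,\ D^2/4\}.$$

**Remark 2.8 (Comparison with Hundrieser et al., 2024).** Inequality (2.2) uses the perturbations $P_{x,t}$ introduced by these authors. By (2.1) it improves their constant $1/8$ to $1/4$, and its supremum over $P$ is the exact limiting risk. Their bound presupposes a loss and a distribution with several means. Theorem 2.6 presupposes neither.

**Remark 2.9 (Related geometric work).** Sublevel sets of $\operatorname{Var}$ are the 2-Čech metric thickenings of Adams et al. (2024). Neighbourhoods of $\iota(\mathcal X)$ are homotopy equivalent to Vietoris–Rips complexes (Lim et al., 2024). Lemma 2.10 below adapts arguments from these two papers. Measuring a topological obstruction by the size of unavoidable jumps is an idea found in Dubins and Schwarz (1981). The second step in the proof of Theorem 2.11 is inspired by the deformation of maps to maps with connected fibres (Walsh, 1975), although no result of that theory is used.

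For the proof, call a correspondence $\Phi$ on $\mathcal X\times[0,1]$ a *multivalued contraction* if $x\in\Phi(x,0)$ and $o\in\Phi(x,1)$ for all $x$. Let $c_s(\mathcal X)$ be the infimum of $s(\Phi)$ over all of them.

**Lemma 2.10.** *We have $c_v=\omega$ and $c_{\operatorname{diam}}=2\operatorname{ContRad}$.*

This is proved in the appendix. The main construction is the following.

**Theorem 2.11 (Maps onto a box with small fibres).** *Let $s\in\{\operatorname{diam},v\}$ and $c>c_s(\mathcal X)$. There is a continuous surjection $j$ from $\mathcal X$ onto a box such that $\sup_q s(j^{-1}(q))<c$.*

*Proof of Theorem 2.6.* By Proposition 2.4 and Lemma 2.10, we must show that $\inf_\rho s(\mathbb M_\rho)=c_s$ for both sizes. If $\rho$ is admissible, then
$$\Phi(x,t)=\mathbb M_\rho\big((1-t)\delta_x+t\delta_o\big) \tag{2.5}$$
is a multivalued contraction by honesty. Thus $s(\mathbb M_\rho)\ge c_s$.

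Conversely, let $c>c_s$, take $j$ from Theorem 2.11, and put $\rho_0(x,y)=\|j(x)-j(y)\|_2^2$. The expected loss at $x$ differs from $\|j(x)-\int j\,\mathrm dP\|_2^2$ by a constant. The image of $j$ is compact and convex, so it contains $\int j\,\mathrm dP$. Therefore
$$\mathbb M_{\rho_0}(P)=j^{-1}\Big(\int j\,\mathrm dP\Big),$$
and $s(\mathbb M_{\rho_0})<c$. The loss $\rho=\rho_0+\varepsilon d^2$ is admissible, and $s(\mathbb M_\rho)<c$ for small $\varepsilon>0$ by Lemma 2.3(ii).

Now let $(\mathcal X,g)$ be a closed Riemannian manifold. By Lemma 2.3(ii) we may replace $j$ by a smooth uniform approximation and retain $s(\mathbb M_{\rho_0})<c$. Multiplying $j$ by a small positive constant changes no mean set. It also ensures that $g'=g-j^*g_{\mathrm{Eucl}}$ is a Riemannian metric.

By Nash (1956, Theorem 2), a closed smooth Riemannian manifold has a smooth isometric embedding into an arbitrarily small Euclidean ball of sufficiently high dimension. Let $j_k$ be such an embedding of $(\mathcal X,g')$ into a ball of radius $1/k$. Then $J_k=(j,j_k)$ is a smooth isometric embedding of $(\mathcal X,g)$. Its loss is admissible and converges uniformly to $\rho_0$, so Lemma 2.3(ii) completes the proof. ∎

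*Proof of Corollary 2.7.* For the first claim, apply (2.2) to the two-point distributions in (2.5). The comparison with $\operatorname{ContRad}$ follows from (2.1) and Lemma 2.10. The homotopy $H(x,t)=(1-t)\delta_x+t\delta_o$ gives $\omega\le D^2/4$. ∎

*Proof of Theorem 2.11.* A *labelled box* is a triple $(Q,f,\Gamma)$ consisting of a box $Q$, a continuous map $f\colon\mathcal X\to Q$ and a correspondence $\Gamma$ on $Q$, such that
$$s(\Gamma)<c\qquad\text{and}\qquad x\in\Gamma(f(x))\ \text{ for all }x\in\mathcal X.$$
We say that $q\in Q$ *carries the label* $x$ if $x\in\Gamma(q)$. It is *anchored at* $x$ if some path from $f(x)$ to $q$ carries the label $x$ throughout. We first construct a labelled box, then enlarge it so that every point is anchored, and finally stretch $f$ along the anchoring paths until it is onto.

*Step 1: A labelled box.* By Lemma 2.3(i), choose a multivalued contraction $\Phi$ and $\eta>0$ with $s(\Phi^{4\eta})<c$. Let $z_1,\dots,z_N$ be an $\eta$-net of $\mathcal X$. Put $Q=[0,D]^N$ and $f(x)=(d(x,z_i))_{i\le N}$. Then
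$$\|f(x)-f(y)\|\ge d(x,y)-2\eta. \tag{2.6}$$
For $b\in Q$, let $t(b)=\operatorname{dist}(b,f(\mathcal X))/\eta$ and define
$$\Gamma(b)=\begin{cases}\displaystyle\bigcup_{x:\ \|f(x)-b\|\le\eta}\Phi(x,t(b)),& t(b)\le1,\\[2mm] \{o\},& t(b)>1.\end{cases}$$
The graph is closed, by compactness and because $o\in\Gamma(b)$ when $t(b)=1$. By (2.6), any two points $x$ in the union are within $4\eta$ of each other. Thus $s(\Gamma)\le s(\Phi^{4\eta})<c$. Finally, $x\in\Phi(x,0)\subseteq\Gamma(f(x))$.

*Step 2: Anchoring all points.* Choose a new $\eta>0$ with $s(\Gamma^\eta)<c$. Subdivide $Q$ into closed cubes of diameter at most $\eta$. List all of them, with repetitions allowed, as $C_1,\dots,C_k$, so that consecutive cubes meet and $p_0:=f(o)\in C_1$. Let $x_i$ be a label carried by some point of $C_i$, with $x_1=o$. Put $C_{k+1}=C_k$ and $x_{k+1}=x_k$, and choose $p_i\in C_i\cap C_{i+1}$ for $1\le i\le k$. The correspondence
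$$S(b)=f^{-1}(b)\cup\{x_i:b\in C_i\}$$
is contained in $\Gamma^\eta$, so $s(S)<c$. Let $G_i$ be a minimizing geodesic from $x_i$ to $x_{i+1}$. Both endpoints lie in $S(p_i)$, so (S2) gives
$$s(G_i)\le s(S). \tag{2.7}$$

Put $\ell=2k$. Define paths $\tau\colon[0,\ell]\to Q$ and $\lambda\colon[0,\ell]\to\mathcal X$ that move alternately. For $1\le i\le k$:

- On $[2i-2,2i-1]$, the path $\tau$ runs linearly from $p_{i-1}$ to $p_i$, while $\lambda$ rests at $x_i$.
- On $[2i-1,2i]$, the path $\tau$ rests at $p_i$, while $\lambda$ traverses $G_i$.

Define a correspondence on $[0,\ell]$ by $L(r)=\{x_i:2i-3\le r\le2i\}$. Since $\tau(r)\in C_i$ whenever $2i-3\le r\le 2i$, we have $L(r)\subseteq S(\tau(r))$. Also, $L(r)\cup\{\lambda(r)\}$ always lies in one of the $G_i$.

Since $\tau(0)=f(\lambda(0))$, we obtain a path $w\colon[-\ell,\ell]\to Q$ by setting
$$w(r)=\tau(r),\qquad w(-r)=f(\lambda(r)),\qquad 0\le r\le\ell.$$
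The rectangle $\Sigma=[-\ell,\ell]\times[0,\ell]$ is the disjoint union of the *arches*
$$\Lambda_r=\{(a,h)\in\Sigma:\max(|a|,h)=r\},\qquad 0\le r\le \ell.$$
The arch $\Lambda_r$ joins $(-r,0)$ to $(r,0)$. For $(a,h)\in\Lambda_r$, set
$$\Theta(a,h)=\begin{cases}\{\lambda(r)\},&a<0,\\ \{\lambda(r)\}\cup L(r),&a=0,\\ L(r),&a>0.\end{cases}$$
This is a correspondence on $\Sigma$. It satisfies $s(\Theta)\le s(S)$ by (2.7), and
$$\Theta(a,0)\subseteq S(w(a))\qquad\text{for all }a\in[-\ell,\ell]. \tag{2.8}$$

We now label the larger box $Q'=Q\times\Sigma$. For $q=(b,a,h)$, let $e(q)=h-\|b-w(a)\|$. Let $\beta(q)$ be the point of the straight segment from $w(a)$ to $b$ at distance $\max\{0,-e(q)\}$ from $w(a)$. Both $e$ and $\beta$ are continuous. Define
$$f'(x)=(f(x),0,0),\qquad \Gamma'(q)=\begin{cases}S(\beta(q)),&e(q)\le0,\\ \Theta(a,e(q)),&e(q)>0.\end{cases}$$
If $e(q)=0$, then $\beta(q)=w(a)$. Hence (2.8) shows that $\Gamma'$ has closed graph. Moreover, $s(\Gamma')\le s(S)<c$, and
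$$\Gamma'(b,a,0)=S(b),\qquad \Gamma'(w(a),a,h)\supseteq\Theta(a,h). \tag{2.9}$$
In particular, $(Q',f',\Gamma')$ is a labelled box.

Identify $\Sigma$ with the sheet $\{(w(a),a,h)\}\subseteq Q'$. Using (2.9), we check in four stages that every point of $Q'$ is anchored.

(a) The half $a\le0$ of $\Lambda_r$ carries the label $\lambda(r)$. It ends at $(f(\lambda(r)),-r,0)$. Varying the middle coordinate joins this point to $f'(\lambda(r))$ and keeps the label. So this half is anchored at $\lambda(r)$. If $\lambda(r)\in L(r)$, the whole arch is anchored at $\lambda(r)$.

(b) The convex set $\widehat C_i=C_i\times[-\ell,\ell]\times\{0\}$, where $i\le k$, carries the label $x_i$. It contains the end $(p_i,2i-1,0)$ of $\Lambda_{2i-1}$, which is anchored at $x_i$ by (a). So $\widehat C_i$ is anchored at $x_i$. These sets cover the face $h=0$.

(c) If $\lambda(r)\notin L(r)$, then $r\in(2i-1,2i)$ for some $i$. The half $a\ge0$ of $\Lambda_r$ then carries the label $x_i$ and ends at $(p_i,r,0)\in\widehat C_i$. By (b) it is anchored. Thus the whole sheet is anchored.

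(d) For arbitrary $q=(b,a,h)$, move $b$ straight towards $w(a)$ and decrease $h$, both at unit speed. This leaves $a$, $e$ and $\beta$ unchanged, and therefore also $\Gamma'$. The motion ends on the face $h=0$ or on the sheet. So $q$ is anchored.

*Step 3: Filling the box.* Choose a new $\eta>0$ with $s((\Gamma')^\eta)<c$. Take an $\eta$-net $q_1,\dots,q_M$ of $Q'$. By Step 2 there are points $y_i\in\mathcal X$ and paths $\gamma_i$ from $f'(y_i)$ to $q_i$ that carry the label $y_i$.

Let $Z_i$ be the closed $\eta$-neighbourhood of $\gamma_i$ in $Q'$. These sets cover $Q'$. Each is the image of the box $[0,1]\times[-\eta,\eta]^{N+2}$ under $(u,\xi)\mapsto\gamma_i(u)+\xi$, followed by coordinatewise projection onto $Q'$. A space-filling curve therefore gives a continuous surjection $\zeta_i\colon[0,\tfrac12]\to Z_i$, and we may arrange that $\zeta_i(\tfrac12)=f'(y_i)$.

The space $\mathcal X$ has no isolated points. Hence there are pairwise disjoint closed balls $B_i$, with centres $y_i'$ near $y_i$ and a common radius $\varepsilon<D/2$, such that
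$$d(x,y_i)\le\eta\quad\text{and}\quad\|f'(x)-f'(y_i)\|\le\eta\qquad\text{for all }x\in B_i.$$
Put $j=f'$ outside these balls. For $x\in B_i$ and $u=d(x,y_i')/\varepsilon$, put
$$j(x)=\begin{cases}\zeta_i(u),&0\le u\le\tfrac12,\\ (2-2u)f'(y_i)+(2u-1)f'(x),&\tfrac12\le u\le1.\end{cases}$$
Then $j$ is continuous. As $\mathcal X$ is connected and $\varepsilon<D/2$, every $u\in[0,1]$ occurs. Hence $j(B_i)=Z_i$, and $j$ maps onto $Q'$.

Finally, $x\in(\Gamma')^\eta(j(x))$ for every $x$. Outside the balls this holds because $x\in\Gamma'(f'(x))$. For $x\in B_i$, the point $j(x)$ is within $\eta$ of a point with label $y_i$, and $d(x,y_i)\le\eta$. Thus $j^{-1}(q)\subseteq(\Gamma')^\eta(q)$ for all $q$, which proves the theorem. ∎

## 3 Optimal Constants and the Cost of Symmetry: Examples

We compare the optimum with the means in common use. Suppose that a compact group acts transitively on $\mathcal X$ by isometries and leaves the admissible loss $\rho$ invariant. The uniform distribution $U$ then has mean set $\mathcal X$, and Proposition 2.4 gives
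$$\mathcal R(\rho)=v(\mathcal X)=\int d^2(o,x)\,\mathrm dU(x). \tag{3.1}$$
Indeed, the integral equals $\operatorname{Var}(U)$, and averaging over a uniform centre shows that no distribution has larger variance. So on a homogeneous space, all invariant losses have the same limiting risk, and it is the largest possible.

### 3.1 Spheres, Projective Spaces and Planar Shapes

The sphere $\mathbb S^m$ carries the metric $\arccos\langle x,y\rangle$. The projective spaces $\mathbb{RP}^m$ and $\mathbb{CP}^m$ carry $\arccos|\langle x,y\rangle|$, for unit representatives $x,y$. Kendall's planar shape space $\Sigma_2^k$ is $\mathbb{CP}^{k-2}$. The group $SO(3)$, with the rotation angle as distance, is $\mathbb{RP}^3$ with distances doubled.

**Proposition 3.1.** *For every $m\ge1$,*
$$\omega(\mathbb S^m)=\frac{\pi^2}{4},\qquad\omega(\mathbb{RP}^m)=\omega(\mathbb{CP}^m)=\frac{\pi^2}{16}.$$
*The optimal diameter in (2.4) is $\arccos\big(-\frac1{m+1}\big)$ on $\mathbb S^m$ and $\pi/3$ on $\mathbb{RP}^m$.*

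For the sphere with its chordal metric, a parallel computation appears in Adams et al. (2024, Section 7).

*Proof.* The first claim is that $\omega=D^2/4$. By Corollary 2.7, only the lower bound is needed. The function $\arccos^2$ is decreasing and convex on $[-1,1]$, since its derivative at $\cos\theta$ is $-2\theta/\sin\theta$. If $\operatorname{Var}(\nu)<D^2/4$, Jensen's inequality therefore gives a point $z$ with
$$\int\cos\big(\pi\,d(z,x)/D\big)\,\mathrm d\nu(x)>0.$$

On the sphere, this implies $\int x\,\mathrm d\nu\ne0$. On a projective space, it implies that the positive semidefinite matrix $\int xx^*\,\mathrm d\nu$ has an eigenvalue above $1/2$. This eigenvalue is the largest and is simple, because the trace is one. The normalized average, or the top eigenline, thus defines a continuous map from $\{\operatorname{Var}<D^2/4\}$ to $\mathcal X$ that sends $\delta_x$ to $x$. If $\omega<D^2/4$, composing this map with a suitable $H$ would contract a closed manifold, which is impossible.

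Katz (1983) proved that $2\operatorname{FillRad}$ equals $\arccos(-\frac1{m+1})$ for $\mathbb S^m$ and $\pi/3$ for $\mathbb{RP}^m$. This gives the lower bounds for the diameter.

The upper bounds follow from his spread argument, which here takes the following form. Suppose that a closed set $Y\ni o$ has diameter at most $r$, and that $Y_x=\{y\in Y:d(x,y)\le r\}$ is nonempty for all $x$. Then
$$\Phi(x,0)=\{x\}\cup Y_x,\qquad\Phi(x,t)=Y_x\ \ (0<t<1),\qquad\Phi(x,1)=Y$$
is a multivalued contraction of diameter at most $r$. On the sphere, let $Y$ be the vertex set of an inscribed regular simplex. On $\mathbb{RP}^m$, let $Y$ be a closed ball of radius $\pi/6$. ∎

**Example 3.2 (An optimal spherical mean).** Write $x=(x',x_{m+1})$ and embed $\mathbb S^m$ as a flattened ellipsoid by $J(x)=(x',x_{m+1}/2)$. The extrinsic means are the points for which $J(x)$ is nearest to $y=\mathbb E[J(X)]$. After optimizing the sign of $x_{m+1}$, the squared distance to $y$ is, up to a constant,
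$$\tfrac34\|x'\|_2^2-2\langle x',y'\rangle-|y_{m+1}|\sqrt{1-\|x'\|_2^2}.$$
This is strictly convex on the unit ball, so only the sign of $x_{m+1}$ can be ambiguous. By (S2), every mean set has $v\le\pi^2/4$. Hence this mean attains the infimum in (2.3).

### 3.2 Products and Tori

For a sum of losses on the factors of a product, mean sets are products and the limiting risks add up. The optimal risks behave differently.

**Proposition 3.3.** *Equip $\mathcal X_1\times\mathcal X_2$ with the metric $(d_1^2+d_2^2)^{1/2}$. For both sizes,*
$$c_s(\mathcal X_1\times\mathcal X_2)=\max\{c_s(\mathcal X_1),c_s(\mathcal X_2)\}.$$
*In particular, on the torus $\mathbb T^m=(\mathbb S^1)^m$ the optimal risk is $\pi^2/4$ and the optimal diameter is $2\pi/3$, for every $m$.*

*Proof.* The variance of a measure on the product is the sum of the variances of its marginals. Hence, for both sizes, $s(A\times\{y\})=s(A)$ and coordinate projections do not increase $s$. Restricting a multivalued contraction to a factor and projecting its values gives the lower bound.

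For the upper bound, take multivalued contractions $\Phi_i$ of the factors to base points $o_i$, and apply them one after the other. At $(x_1,x_2)$, use the value

- $\Phi_1(x_1,3t)\times\{x_2\}$ for $t\le1/3$,
- $\{(o_1,x_2)\}$ for $1/3<t<2/3$,
- $\{o_1\}\times\Phi_2(x_2,3t-2)$ for $t\ge2/3$. ∎

Treating the angles separately thus costs at least $m\pi^2/4$, which is $m$ times the optimum. The optimum has an explicit realization.

**Example 3.4 (An optimal toroidal mean).** We embed $\mathbb T^m$ in $\mathbb R^{m+1}$ recursively, starting from the ellipse of Example 3.2. Let $M\subset\mathbb R^{m+1}$ be the embedded $m$-torus, with outer unit normal $\mathbf n$ and signed distance function $\sigma$. Choose $\varepsilon>0$ such that $\{|\sigma|<2\varepsilon\}$ is a tubular neighbourhood, and embed $M\times\mathbb S^1$ by
$$J(p,\theta)=\big(p+\varepsilon\cos\theta\ \mathbf n(p),\ \tfrac\varepsilon2\sin\theta\big).$$
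Since $\sigma$ is 1-Lipschitz, every $(y,u)\in\mathbb R^{m+1}\times\mathbb R$ satisfies
$$\|J(p,\theta)-(y,u)\|_2^2\ \ge\ (\varepsilon\cos\theta-\sigma(y))^2+(\tfrac\varepsilon2\sin\theta-u)^2.$$
Equality holds exactly when $y=p+\sigma(y)\mathbf n(p)$, that is, when $p$ is a nearest point to $y$ in $M$. For necessity, note that equality forces $\sigma$ to change at unit rate along the segment from $p+\varepsilon\cos\theta\,\mathbf n(p)$ to $y$, and that its gradient at the starting point is $\mathbf n(p)$.

The nearest-point set of $(y,u)$ is therefore a product. Its factors are the nearest points to $y$ in $M$ and the nearest points to $(\sigma(y),u)$ on an ellipse. If the first factor is not a singleton, then $|\sigma(y)|\ge2\varepsilon$. In that case $(\sigma(y),u)$ lies outside the ellipse, so the second factor is a singleton.

By induction, every extrinsic mean set is a single point or a pair differing in only one angle. Hence $\mathcal R(\rho)=\pi^2/4$.

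The following table collects these values and those given by (3.1).

| Space | Risk of any invariant loss | Optimal risk | Optimal diameter |
|---|---|---|---|
| $\mathbb S^1$ | $\pi^2/3$ | $\pi^2/4$ | $2\pi/3$ |
| $\mathbb S^2$ | $\pi^2/2-2$ | $\pi^2/4$ | $\arccos(-1/3)$ |
| $SO(3)$ | $\pi^2/3+2$ | $\pi^2/4$ | $2\pi/3$ |
| $\Sigma_2^k$, $k\ge3$ | tends to $\pi^2/4$ as $k\to\infty$ | $\pi^2/16$ | $2\operatorname{ContRad}(\mathbb{CP}^{k-2})$ |
| $\mathbb T^m$ | $m\pi^2/3$ | $\pi^2/4$ | $2\pi/3$ |

### 3.3 Contractible Spaces

If $\mathcal X$ is contractible, then $\omega(\mathcal X)=0$. Whatever its curvature, it therefore has admissible means of arbitrarily small limiting risk. The value zero need not be attained, so the infima in Theorem 2.6 cannot in general be replaced by minima.

**Example 3.5 (The dunce hat).** Suppose that $\mathcal R(\rho)=0$. By Proposition 2.4 all means are unique, so (2.5) is a continuous contraction of $\mathcal X$. Let $p$ maximize $\rho(\cdot,o)$; honesty gives $p\ne o$. For $x\ne p$ and $t<1$,
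$$(1-t)\rho(x,x)+t\rho(x,o)<(1-t)\rho(p,x)+t\rho(p,o).$$
Thus the contraction never sends $x$ to $p$, and $\mathcal X\setminus\{p\}$ is contractible too.

The dunce hat is a contractible two-dimensional polyhedron in which the link of every point contains a cycle (Zeeman, 1964). For every $p$ it satisfies $H_1(\mathcal X\setminus\{p\})\cong H_2(\mathcal X,\mathcal X\setminus\{p\})\ne0$. With any polyhedral geodesic metric, every admissible loss on it has positive limiting risk, although the infimum is zero.

## 4 Discussion

The worst-case error of a generalized Fréchet mean splits into two parts. The variance width $\omega(\mathcal X)$ belongs to the sample space, and no choice of admissible loss or estimator removes it. The remainder $\mathcal R(\rho)-\omega(\mathcal X)$ comes from the chosen loss and can be made arbitrarily small. For invariant means, the remainder is about three quarters of the risk on planar shape spaces with many landmarks, and almost all of it on high-dimensional tori.

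Removing it has a price. By (3.1), any improvement on a homogeneous space must give up symmetry. Our general construction also gives no control over the curvature of the embedding, or over the sample size at which $\mathcal R_n(\rho)$ comes close to its limit. It identifies a benchmark and is not proposed as a practical procedure. It would be useful to know how the optimum changes under a bound on the derivatives of the loss, and to evaluate $\omega$ on Grassmannians, higher rotation groups and non-planar shape spaces.

## Appendix A: Deferred Proofs

*Proof of Proposition 2.4.* Let $x\in\mathbb M_\rho(P)$ and $t>0$. Then $x$ minimizes the expected loss under $P$ and uniquely minimizes it under $\delta_x$. So $\bar P_{x,t}=x$, as in Hundrieser et al. (2024). Since $P_{x,t}^{\otimes n}\ge(1-t)^nP^{\otimes n}$, every $\nu\in\mathcal P(\mathbb M_\rho(P))$ satisfies
$$\sup_{x\in\mathbb M_\rho(P)}\mathbb E_{P_{x,t}}[d^2(\hat P_n,x)]\ \ge\ (1-t)^n\,\mathbb E_P\!\int d^2(\hat P_n,x)\,\mathrm d\nu(x)\ \ge\ (1-t)^n\operatorname{Var}(\nu).$$
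Letting $t\to0$ proves (2.2), and hence $\mathcal R_n(\rho)\ge v(\mathbb M_\rho)$.

For the upper bound, fix $\varepsilon>0$ and choose $\eta$ with $v(\mathbb M_\rho^\eta)\le v(\mathbb M_\rho)+\varepsilon$. Partition $\mathcal P(\mathcal X)$ into finitely many Borel cells of diameter at most $\eta/2$. Choose $P^{(i)}$ in the $i$th cell and put $A_i=\mathbb M_\rho^\eta(P^{(i)})$. The minimax theorem for a continuous payoff on compact strategy sets gives $\mu_i\in\mathcal P(\mathcal X)$ with
$$\max_{x\in A_i}\int d^2(z,x)\,\mathrm d\mu_i(z)=v(A_i).$$
At the cost of another $\varepsilon$, we may take each $\mu_i$ uniform on a list of $2^k$ points, with repetitions allowed and $k$ independent of $i$.

We would like to draw the estimate from $\mu_i$, where the $i$th cell contains the empirical measure $P_n$. To obtain a deterministic estimator, we take the random bits from the sample by the device of von Neumann (1951). Fix a Borel total order on $\mathcal X$ and split the sample into consecutive pairs. If at least $k$ pairs have distinct entries, read one bit from the order within each of the first $k$ such pairs. Return the entry of the $i$th list indexed by these bits. On the complementary event $F_n$, return $X_1$.

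Condition on the unordered pairs, and on $X_n$ if $n$ is odd. This determines $P_n$ and whether $F_n$ occurs. Outside $F_n$, the bits are conditionally independent and fair. If $W_1(P_n,P)\le\eta/2$, then $\bar P\in A_i$. The risk is therefore at most
$$v(\mathbb M_\rho)+2\varepsilon+D^2\,\mathbb P\big(W_1(P_n,P)>\eta/2\big)+\mathbb E\big[d^2(X_1,\bar P)\mathbf 1_{F_n}\big].$$
The third term tends to zero uniformly in $P$. Indeed, a partition of $\mathcal X$ into $M$ Borel sets of diameter at most $\delta$ gives $\mathbb E\,W_1(P_n,P)\le\delta+D\sqrt{M/n}$.

For the last term, there is $\theta>0$ such that $\mathbb P(X_1\ne X_2)<\theta$ implies $\mathbb E\,d^2(X_1,\bar P)\le\varepsilon$. Otherwise a sequence of counterexamples would have a subsequence converging to some $\delta_x$. Their means would converge to $x$, by honesty and closedness of the graph, which is a contradiction. For the remaining distributions, $\mathbb P(F_n)\to0$ uniformly. Thus $\mathcal R(\rho)\le v(\mathbb M_\rho)+3\varepsilon$. ∎

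*Proof of Lemma 2.10.* For the first two inequalities below, let $\Phi$ be a multivalued contraction and $\eta>0$. Choose a finite continuous partition of unity $(\varphi_i)$ on $\mathcal X\times[0,1]$ such that $\varphi_i$ vanishes outside the $\eta$-ball around a point $z_i$.

*The inequality $\omega\le c_v$.* Pick $y_i\in\Phi(z_i)$ and put $H(z)=\sum_i\varphi_i(z)\delta_{y_i}$. This measure is supported in $\Phi^\eta(z)$. Precede $H$ by the linear homotopy from $\delta_x$ to $H(x,0)$, and follow it by the linear homotopy from $H(x,1)$ to $\delta_o$. Every measure that occurs is supported in a value of $\Phi^\eta$. Hence $\omega\le v(\Phi^\eta)$, and we let $\eta\to0$.

*The inequality $2\operatorname{ContRad}\le c_{\operatorname{diam}}$.* Put $r=\operatorname{diam}(\Phi^\eta)/2$ and $g_i=\operatorname{dist}(\cdot,\Phi^\eta(z_i))+r$. The triangle inequality gives $\|g_i-\iota(y)\|_\infty\le r$ for all $y\in\Phi^\eta(z_i)$. If $\varphi_i(z)>0$, then $\Phi(z)\subseteq\Phi^\eta(z_i)$. So $h(z)=\sum_i\varphi_i(z)g_i$ is within $r$ of $\iota(y)$ for every $y\in\Phi(z)$. Adding linear homotopies at both ends contracts $\iota$ in the closed $r$-neighbourhood of its image. Again let $\eta\to0$.

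*The inequality $c_{\operatorname{diam}}\le2\operatorname{ContRad}$.* Let $h$ be a null-homotopy of $\iota$ in the $r$-neighbourhood of its image. This neighbourhood is path connected, so we may assume that $h$ ends at $\iota(o)$. Then $z\mapsto\{y:\|\iota(y)-h(z)\|_\infty\le r\}$ is a multivalued contraction of diameter at most $2r$.

*The inequality $c_v\le\omega$.* Let $H$ be as in Definition 2.5, with variances at most $a$. Choose a finite set $Y\subseteq\mathcal X$ and a continuous partition of unity $(\psi_y)_{y\in Y}$ on $\mathcal X$ such that $\psi_y$ vanishes outside the $\eta$-ball around $y$. The continuous map
$$\Pi(\nu)=\sum_{y\in Y}\Big(\int\psi_y\,\mathrm d\nu\Big)\delta_y$$
moves measures by at most $\eta$. Thus $\Pi\circ H$ takes values in the subset $V=\{\operatorname{Var}\le a'\}$ of the simplex $\mathcal P(Y)$, where $a'=a+2D\eta$.

Let $K$ be the union of the faces contained in $V$; it includes all vertices. We retract $V$ onto $K$ (compare Adams et al., 2024, Appendix A.3). Remove the relative interiors of the other faces in order of decreasing dimension. When its turn comes, such a face $F$ is maximal in the remaining complex. It has a relative interior point $\nu_0$ with $\operatorname{Var}(\nu_0)>a'$.

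Project $V\cap F$ radially from $\nu_0$ to $\partial F$, and extend by the identity. If $\nu$ is sent to $\nu'$, then $\nu$ lies between $\nu_0$ and $\nu'$, so concavity forces $\operatorname{Var}(\nu')\le a'$. The composition of these projections is a continuous map $R\colon V\to K$ that never enlarges supports.

Let $\Phi(z)$ be the closed $\eta$-neighbourhood of the set of heaviest atoms of $R(\Pi(H(z)))$. This is a correspondence, and $v(\Phi)\le a'+2D\eta$ by (S1). The atoms of $\Pi(\delta_x)$ lie within $\eta$ of $x$, so $x\in\Phi(x,0)$ and $o\in\Phi(x,1)$. Hence $c_v\le a+4D\eta$, and letting $\eta\to0$ finishes the proof. ∎
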